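\documentclass[12pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{center}
{\Large \textbf{On shallow neural networks with Lipschitz and H\"older features on compact metric spaces}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\textbf{Abstract.} On a product of compact metric spaces whose dimensions add up to $m$, a shallow network with $2m+1$ hidden neurons and fixed continuous inner functions can approximate every continuous function. We show that this fails in general once any modulus of continuity is prescribed for the inner functions. For Lipschitz inner functions the optimal number of neurons is $m+M+1$, where $M$ is the sum of the integer parts of the Hausdorff dimensions of the factors. For $\alpha$-H\"older inner functions the optimal number is bounded independently of the metrics and is asymptotic to $m/(1-\alpha)$ as $\alpha\to1$. The upper bounds come from exact superposition formulas.

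\bigskip

\textit{Mathematics Subject Classifications:} 26B40, 41A30, 41A65, 54F45, 68T07

\smallskip

\textit{Keywords:} shallow neural network, Kolmogorov--Ostrand theorem, Lipschitz function, H\"older function, topological dimension, Hausdorff dimension, light map

\bigskip

\begin{center}
{\large \textbf{1. Introduction}}
\end{center}

A neural network whose inputs lie in an abstract space $X$ reads them through real-valued functions on $X$, called features. Ismailov \cite{Ism} introduced a shallow model of this kind. He proved that it is universal, for a wide class of activations, if the features have the \textit{$D$-property}: finite sums of continuous univariate functions of the features are dense in $C(X)$.

For finite-dimensional inputs the size of the network can be fixed in advance. Let $X=\prod_{p=1}^nX_p$, where $X_p$ is a compact metric space of topological dimension $d_p\geq1$, and put $m=\sum_pd_p$. Ostrand \cite{Ost}, extending Kolmogorov's theorem \cite{Kol}, found $k=2m+1$ features
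\begin{equation*}
\Psi_q(x)=\sum_{p=1}^n\psi_{pq}(x_p),\qquad q=1,\dots,k, \tag{1.1}
\end{equation*}
with continuous \textit{inner functions} $\psi_{pq}$, such that every $g\in C(X)$ can be written as
\begin{equation*}
g=\sum_{q=1}^kh_q\circ\Psi_q,\qquad h_q\in C(\R). \tag{1.2}
\end{equation*}
Following \cite{Ism}, call $\sigma\in C(\R)$ a \textit{superactivation function} if the single functions $\sigma(wt-\theta)$ are dense in every $C[a,b]$. Theorem 2.4 of \cite{Ism} states that for such $\sigma$ the networks
\begin{equation*}
\sum_{q=1}^k\sigma\big(w_q\Psi_q(x)-\theta_q\big),\qquad w_q,\theta_q\in\R, \tag{1.3}
\end{equation*}
with $k=2m+1$ are dense in $C(X)$. Moreover, $\sigma$ can be infinitely differentiable.

With a smooth $\sigma$, the regularity of (1.3) is that of the inner functions, and the theorem gives no control over it. The purpose of this paper is to find how many neurons such control costs. Write $\mathcal H^s$ for Hausdorff measure. We prove the following.

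\begin{itemize}
\item \textbf{Lipschitz inner functions.} If $\mathcal H^{N_p+1}(X_p)=0$ for integers $N_p$, and $M=\sum_pN_p$, then $k=m+M+1$ suffices. This is optimal for all choices of $N_p\geq d_p\geq1$. On some one-dimensional compact metric space no finite $k$ suffices.

\item \textbf{H\"older inner functions.} For $0<\alpha<1$ and arbitrary metrics, $\alpha$-H\"older inner functions exist with $k=m+n+1+\sum_p\lfloor d_p/(1-\alpha)\rfloor$. This is optimal up to an additive term $m+2n$. It is exactly optimal for one-dimensional factors whenever $1/(1-\alpha)$ is not an integer.

\item \textbf{Arbitrary moduli of continuity.} For every modulus of continuity there are spaces $X_p$ of the given dimensions on which inner functions with that modulus require $k\geq2m+n+1$.
\end{itemize}

The upper bounds hold for the exact formula (1.2). The lower bounds exclude even the $D$-property, so they apply to every activation function and to any number of neurons per feature.

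\textbf{Related literature:} Sternfeld \cite{Ster} proved that exact representation on a compact metric space of dimension $d\geq2$ needs $2d+1$ features. On the cube, Fridman \cite{Frid} obtained Lipschitz inner functions without increasing the number of terms, whereas continuously differentiable ones are impossible \cite{VH}. Kahane \cite{Kah} proved Kolmogorov's theorem, including its Lipschitz form, by a Baire category argument, and we use his scheme. Ostrand's theorem has recently been applied to deep narrow networks \cite{Ism2}, again with merely continuous features.

Features with the $D$-property separate points, so our problem contains an embedding problem. By the Menger--N\"obeling theorem \cite{HW}, a compact metric space of dimension $d$ embeds in $\R^{2d+1}$. Lipschitz embeddings into $\R^k$ exist when $k$ exceeds twice the upper box dimension \cite{FO}, and Le Donne \cite{LD} obtained them for $k=2s+1$, where $s$ is the packing dimension. David \cite{Dav} constructed H\"older maps into $\R^N$ with totally disconnected fibers, in a strong quantitative sense, on spaces of Nagata dimension $N$.

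\textbf{Comparison with other results:} For $X_p=[0,1]$ our Lipschitz bound is Fridman's $2n+1$. For a single space $Y$ it gives a Lipschitz embedding into Euclidean space of dimension $\dim Y+\lfloor\dim_HY\rfloor+1$. This improves the target dimension in \cite{LD}, and we show that no further improvement is possible in these terms. The results of \cite{FO,LD,Dav} assume that some metric dimension is finite, whereas our H\"older theorem involves only the topological dimension. We know of no earlier result showing that a modulus of continuity can force more than $2m+1$ terms.

\bigskip

\begin{center}
{\large \textbf{2. Main results}}
\end{center}

We first reduce the construction of inner functions to the construction of light maps. We then produce such maps, and finally give the examples that limit these results.

Products of metric spaces, including $\R^s$, carry the maximum metric. We write $\|\cdot\|$ for the uniform norm and $|E|$ for the Lebesgue measure of $E$. An indexed family of sets has \textit{order at most $s$} if no point lies in more than $s$ of its members. A continuous map is \textit{light} if all its fibers are totally disconnected. The facts from dimension theory that we use can be found in \cite{HW}.

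\bigskip

\textbf{Theorem 2.1.} \textit{For $p=1,\dots,n$, let $X_p$ be a compact metric space of dimension $d_p$ that has a light Lipschitz map into $\R^{N_p}$. Put $k=\sum_p(d_p+N_p)+1$. Then there are Lipschitz functions $\psi_{pq}:X_p\to[0,1]$ such that every $g\in C(X)$ has a representation (1.2). Consequently, the networks (1.3) are dense in $C(X)$ for every superactivation function $\sigma$.}

\bigskip

Let $Y$ be a compact metric space. Call an algebra $\mathcal B$ of Lipschitz functions on $Y$ \textit{admissible} if it is dense in $C(Y)$ and $\lambda\circ\psi\in\mathcal B$ for all $\psi\in\mathcal B$ and all Lipschitz $\lambda:\R\to\R$. Given two disjoint closed sets, such an algebra contains a function $Y\to[0,1]$ equal to $0$ on the first and to $1$ on the second. We need two facts about these algebras.

\medskip

\textit{Fact 1. Suppose $Y$ has a light Lipschitz map $\pi$ into $\R^N$, and let $k\geq1$. There are admissible algebras $\mathcal B_1,\dots,\mathcal B_k$ with the following property. For any $\psi_q\in\mathcal B_q$ and $\varepsilon>0$ there are finite families $\mathcal G_q$ of nonempty open sets, called cells, such that}

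\textit{1) the cells of $\mathcal G_q$ have diameter at most $\varepsilon$ and pairwise disjoint closures;}

\textit{2) $\psi_q$ is constant on each cell of $\mathcal G_q$;}

\textit{3) the sets $C_q=Y\setminus\bigcup\mathcal G_q$, $q=1,\dots,k$, have order at most $N$.}

\medskip

List the open intervals with rational endpoints as $J_1,J_2,\dots$. Choose inductively pairwise disjoint, nowhere dense compact sets $E_{qj}\subset J_j$ of positive measure, for $1\leq q\leq k$ and $j\geq1$. Put
\[
W_{qj}=\{y\in Y:\pi_i(y)\in E_{q1}\cup\dots\cup E_{qj}\text{ for some }i\leq N\}.
\]
For fixed $j$ these $k$ compact sets have order at most $N$, since each $i$ accounts for at most one $q$. Let $\mathcal B_q$ consist of the Lipschitz functions that are locally constant on $Y\setminus W_{qj}$ for some $j$. It is an algebra, contains the constants, and is closed under composition with Lipschitz functions $\lambda$. By the Stone--Weierstrass theorem it is admissible if it separates points.

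Let $x\neq y$. The compact set $\pi^{-1}(\pi(x))\cup\{y\}$ is totally disconnected, so it is covered by disjoint open sets $O\ni x$ and $O'\ni y$. For a small closed cube $Q$ centered at $\pi(x)$, the set $\pi^{-1}(Q)$ is the union of compact sets $P\subset O$ and $P'\subset O'$. Inside the $i$th side of $Q$ choose two of the sets $E_{qj}$, say $E$ to the left and $E'$ to the right of $\pi_i(x)$, and put
\[
\beta_i(t)=\frac{|E\cap(-\infty,t]|}{|E|}-\frac{|E'\cap(-\infty,t]|}{|E'|}.
\]
The function $b=\prod_i\beta_i\circ\pi_i$ belongs to $\mathcal B_q$, equals $1$ at $x$, and vanishes outside $P\cup P'$. Redefine it to be $0$ on $P'$. The result is Lipschitz, because $P$ and $P'$ are a positive distance apart, and it is locally constant wherever $b$ is. So it belongs to $\mathcal B_q$, and it separates $x$ from $y$.

Now let $\psi_q$ and $\varepsilon$ be given. By compactness we can complete $\psi_q$ to a finite tuple of functions from $\mathcal B_q$ whose joint level sets have diameter at most $\varepsilon$. Choose one $j$ such that, for each $q$, this tuple is locally constant off $W_{qj}$. Take closed neighborhoods $C_q$ of the sets $W_{qj}$ that still have order at most $N$. On the compact set $\overline{Y\setminus C_q}$ the $q$th tuple takes finitely many values. Its nonempty level sets in $Y\setminus C_q$ are the required cells.

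\medskip

\textit{Fact 2. Let $\dim Y\leq d$. For $q=1,\dots,k$, let $\mathcal B_q$ be admissible, let $\psi_q\in\mathcal B_q$ satisfy $\Lip\psi_q<L$, and let $V_q\subset\R$ be finite. For $v\in V_q$, let $G_{qv}\subset\psi_q^{-1}(v)$ be closed and $O_{qv}\supset G_{qv}$ be open; both may be empty. Then there are $\widetilde\psi_q\in\mathcal B_q$, arbitrarily close to $\psi_q$ in the uniform norm, such that $\Lip\widetilde\psi_q<L$, $\widetilde\psi_q=v$ on each $G_{qv}$, and the sets}
\[
T_q=\bigcup_{v\in V_q}\big(\widetilde\psi_q^{-1}(v)\setminus O_{qv}\big),\qquad q=1,\dots,k,
\]
\textit{have order at most $d$.}

\medskip

Indices with $V_q=\emptyset$ can be ignored. Take $\delta>0$ so small that the points of each $V_q$ are more than $4\delta$ apart. Let $\lambda_q$ be the continuous function that equals $v$ on $[v-\delta,v+\delta]$ for $v\in V_q$, is affine between consecutive such intervals, and has slope $1$ on the two remaining rays. Then $|\lambda_q(t)-t|\leq\delta$, and $\Lip(\lambda_q\circ\psi_q)<L$ if $\delta$ is small.

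Every continuous map $Y\to\R^{d+1}$ is a uniform limit of maps that omit $0$ \cite[Chapter VI]{HW}, and omitting $0$ is an open condition. Apply this successively to all $(d+1)$-element subfamilies of the functions $\psi_q-v$, and then use the density of $\mathcal B_q$. We obtain $f_{qv}\in\mathcal B_q$ with $\|f_{qv}-(\psi_q-v)\|<\delta$, no $d+1$ of which have a common zero. Choose $\chi_{qv}\in\mathcal B_q$ with values in $[0,1]$ such that
\[
\chi_{qv}=0\text{ on }G_{qv}\cup\{|\psi_q-v|\geq2\delta\},\qquad
\chi_{qv}=1\text{ on }\{|\psi_q-v|\leq\delta\}\setminus O_{qv}.
\]
Put
\[
\widetilde\psi_q=\lambda_q\circ\psi_q+\eta\sum_{v\in V_q}\chi_{qv}f_{qv},
\]
where $\eta>0$ is so small that $\Lip\widetilde\psi_q<L$ and $\|\widetilde\psi_q-\psi_q\|<2\delta$. Then $\widetilde\psi_q=v$ on $G_{qv}$.

Suppose that $\widetilde\psi_q(y)=v\in V_q$ and $y\notin O_{qv}$. Then $|\psi_q(y)-v|<2\delta$, so
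\[
0=\big(\lambda_q(\psi_q(y))-v\big)+\eta\chi_{qv}(y)f_{qv}(y).
\]
If $\psi_q(y)>v+\delta$, the first term is positive and the second is nonnegative, which is impossible. The case $\psi_q(y)<v-\delta$ is symmetric. Hence the first term vanishes, $\chi_{qv}(y)=1$, and $f_{qv}(y)=0$. This happens for at most $d$ indices $q$.

\bigskip

\textbf{Proof of Theorem 2.1.} Let $\mathcal B_{p1},\dots,\mathcal B_{pk}$ be the algebras on $X_p$ given by Fact 1. Let $\mathcal A$ be the set of tuples $(\psi_{pq})$ with $\psi_{pq}\in\mathcal B_{pq}$, $0<\psi_{pq}<1$ and $\Lip\psi_{pq}<1$. Its uniform closure $\mathcal K$ is a complete metric space of tuples of Lipschitz functions. For $g\in C(X)$ with $\|g\|=1$, let $\mathcal U_g\subset\mathcal K$ consist of the tuples for which there are $h_q\in C(\R)$ with
\begin{equation*}
\|h_q\|\leq\frac1k,\qquad\Big\|g-\sum_{q=1}^kh_q\circ\Psi_q\Big\|<1-\frac1{2k}. \tag{2.1}
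\end{equation*}
This set is open. We show that it is dense.

Start from a tuple in $\mathcal A$. Choose $\varepsilon$ so that $g$ varies by less than $1/(2k)$ on sets of diameter at most $3\varepsilon$. Let $\mathcal G_{pq}$ and $C_{pq}$ be given by Fact 1. For $G\in\mathcal G_{pq}$, let $v(G)$ be the value of $\psi_{pq}$ on $G$, and let $O(G)$ be the open $\varepsilon$-neighborhood of $G$. A \textit{$q$-box} is a product $I=G_1\times\dots\times G_n$ with $G_p\in\mathcal G_{pq}$. Put $v(I)=\sum_pv(G_p)$ and $O(I)=\prod_pO(G_p)$.

We may add to $\psi_{pq}$ a small multiple of a function in $\mathcal B_{pq}$ that equals $1$ on one cell and $0$ on the others. So we may assume that all the numbers $v(G)$ are linearly independent over $\mathbb Q$. Distinct $q$-boxes then have distinct values $v(I)$.

Let $V_{pq}$ consist of the numbers $v(G)$, $G\in\mathcal G_{pq}$, and of all numbers $v(I)-\sum_{i\neq p}v(G_i)$, where $I$ is a $q$-box and the cells $G_i\in\mathcal G_{iq}$ are arbitrary. Apply Fact 2 on each $X_p$ with $L=1$. To the value $v(G)$ attach the sets $\overline G\subset O(G)$, and to the other values attach empty sets. We keep the notation $\psi_{pq}$ for the new tuple. It lies in $\mathcal A$ and has the same values on the cells, and for each $p$ the resulting sets $T_{pq}$ have order at most $d_p$.

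For $\tau\geq0$ define the compact sets
\begin{align*}
A_q&=\{x\in X:x_p\in C_{pq}\text{ for some }p\},\\
S_q(\tau)&=\bigcup_{q\text{-boxes }I}\{x\notin O(I):|\Psi_q(x)-v(I)|\leq\tau\}.
\end{align*}
Thus $A_q$ is the complement of the $q$-boxes, and on $S_q(0)$ the feature $\Psi_q$ takes the value of a wrong box. We claim that
\begin{equation*}
\mathbf 1_{A_q}(x)+\mathbf 1_{S_q(0)}(x)\leq\sum_{p=1}^n\big(\mathbf 1_{C_{pq}}(x_p)+\mathbf 1_{T_{pq}}(x_p)\big). \tag{2.2}
\end{equation*}
This is clear if $x\notin S_q(0)$. Otherwise $\Psi_q(x)=v(I)$ and $x\notin O(I)$ for some $I$. Call $p$ regular if $x_p\in O(G)$ and $\psi_{pq}(x_p)=v(G)$ for some $G\in\mathcal G_{pq}$. If $p$ is not regular, then $x_p\in C_{pq}$. Not all $p$ are regular, because the values of the boxes are distinct. If at least two are not regular, the right side of (2.2) is at least $2$. If exactly one index $p$ is not regular, then $\psi_{pq}(x_p)\in V_{pq}$, so $x_p\in C_{pq}\cap T_{pq}$. This proves (2.2).

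Summing over $q$, we see that the $2k$ sets $A_q,S_q(0)$ have order at most $\sum_p(N_p+d_p)=k-1$. By compactness the same is true of the sets $A_q,S_q(\tau)$ for small $\tau>0$. Choose $\tau$ also so that the values of distinct $q$-boxes differ by more than $2\tau$. Pick $x_I\in I$ and put
\[
h_q(t)=\frac1k\sum_{q\text{-boxes }I}g(x_I)\max\Big\{0,1-\frac{|t-v(I)|}{\tau}\Big\}.
\]
Fix $x\in X$. Let $a$ be the number of $q$ with $x\notin A_q$, and $b$ the number of $q$ with $x\in S_q(\tau)$. The bound on the order gives $a-b\geq1$. If $x\notin S_q(\tau)$, then $h_q(\Psi_q(x))=c_qg(x')/k$ for some $c_q\in[0,1]$ and some $x'$ within $3\varepsilon$ of $x$. If $x\notin A_q$, then $x\notin S_q(\tau)$ and $c_q=1$. Therefore
\[
\Big|g(x)-\sum_qh_q(\Psi_q(x))\Big|<\Big(1-\frac ak\Big)+\frac bk+\frac1{2k}\leq1-\frac1{2k}.
\]
Hence $\mathcal U_g$ is dense.

By Baire's theorem, some tuple belongs to $\mathcal U_g$ for all $g$ in a countable dense subset of the unit sphere of $C(X)$. For this tuple and any $g\in C(X)$ there are $h_q$ with $\|h_q\|\leq\|g\|/k$ and $\|g-\sum_qh_q\circ\Psi_q\|\leq(1-\frac1{3k})\|g\|$. Applying this to the successive remainders and summing the resulting series gives (1.2). To obtain (1.3), approximate each $h_q$ on $[0,n]$ by a function $\sigma(w_qt-\theta_q)$. Theorem 2.1 is proved.

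\bigskip

\textbf{Remark.} An injective map is light, and a compact metric space with a light map into $\R^N$ has dimension at most $N$. Hence a compact metric space has a finite family of Lipschitz features with the $D$-property if and only if it has a light Lipschitz map into some Euclidean space. Zero-dimensional factors are allowed in Theorem 2.1 and cost nothing, since for them one can take $N_p=0$.

\bigskip

We obtain light maps from the following criterion. Let $\Lambda$ be a Banach space of continuous maps $Y\to\R^N$ whose norm dominates the uniform norm. For a Lipschitz function $z:Y\to\R$ put
\begin{equation*}
\mathcal V(z)=\{F\in\Lambda:[0,1]\not\subset z(F^{-1}(y))\text{ for every }y\in\R^N\}. \tag{2.3}
\end{equation*}
By compactness of $Y$, the complement of $\mathcal V(z)$ is closed. \textit{If every $\mathcal V(z)$ is dense, then $\Lambda$ contains a light map.} Indeed, take a sequence of Lipschitz functions $z_j$ that is dense in $C(Y)$. Every connected set with more than one point is mapped by some $z_j$ onto a set containing $[0,1]$. So each map in $\bigcap_j\mathcal V(z_j)$ is light.

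\bigskip

\textbf{Theorem 2.2.} \textit{Let $X_p$ be compact metric spaces with $\dim X_p=d_p\geq1$ and $\mathcal H^{N_p+1}(X_p)=0$, where the $N_p$ are integers. Then the conclusions of Theorem 2.1 hold with $k=\sum_p(d_p+N_p)+1$.}

\bigskip

The proof uses a curve none of whose translates lies in a given null set. Its construction follows the method of spatially independent martingales of Shmerkin and Suomala \cite{SS}.

\medskip

\textit{Fact 3. Let $Z\subset[0,1]\times\R^N$ be compact with $|Z|=0$. There are maps $h:[0,1]\to\R^N$, with $\|h\|$ and $\Lip h$ arbitrarily small, such that for every $y\in\R^N$ we have $(u,y-h(u))\notin Z$ for some $u\in[0,1]$.}

\medskip

Let $h_j$ be piecewise affine with nodes $i2^{-j}$, $0\leq i\leq2^j$, and with values at the nodes uniformly distributed in $[0,4^{-j}]^N$. All these values, for all $j$, are independent. Put $h=\sum_{j\geq j_0}h_j$. Then $\|h\|$ and $\Lip h$ are at most $2^{1-j_0}$, and we need only consider $y$ in a fixed cube $Q$. Take a continuous, compactly supported $f:[0,1]\times\R^N\to[0,1]$ with $f=1$ on $Z$, and set
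\[
I(y)=\int_0^1f(u,y-h(u))\,du,\qquad I_j(y)=\mathbb E\big(I(y)\mid h_i,\ j_0\leq i<j\big).
\]
It suffices to find an outcome with $I<1$ on $Q$. Note that $I_j\to I$, since $f$ is uniformly continuous.

For each $u$, the vector $h_j(u)$ is a sum of two independent vectors, one of which is uniformly distributed in a cube of side at least $4^{-j}/2$. Averaging over this cube gives
\begin{equation*}
I_{j_0}\leq(2\cdot4^{j_0})^N\int f,\qquad\Lip I_j\leq C4^j. \tag{2.4}
\end{equation*}
Here and below $C$ does not depend on $f$, $j$ or $j_0$.

McDiarmid's inequality \cite{McD} states that if a function of $s$ independent variables changes by at most $c$ when one variable changes, then it exceeds its mean by $t$ with probability at most $\exp(-2t^2/(sc^2))$. Given the $h_i$ with $i<j$, the variable $I_{j+1}(y)$ has mean $I_j(y)$, and each of the $2^j+1$ node values of $h_j$ affects it by at most $2^{1-j}$. Hence
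\[
\mathbb P\big(I_{j+1}(y)-I_j(y)>2^{-j/4}\big)\leq\exp(-2^{j/2}/4).
\]
Apply this at the points of an $8^{-j}$-net of $Q$ with at most $C8^{jN}$ elements, and use (2.4). If $j_0$ is large, then with positive probability
\[
I_{j+1}(y)-I_j(y)\leq2^{-j/4}+C2^{-j}\qquad\text{for all }y\in Q,\ j\geq j_0,
\]
and the sum of the right sides is less than $1/2$. The choice of $j_0$ does not depend on $f$. Since $|Z|=0$, we can now choose $f$ so that $I_{j_0}<1/2$. This proves Fact 3.

\bigskip

\textbf{Proof of Theorem 2.2.} Let $Y=X_p$ and $N=N_p$, and let $\Lambda$ be the Banach space of Lipschitz maps $Y\to\R^N$. For $F\in\Lambda$ and Lipschitz $z$, the compact set $(z,F)(Y)\subset\R^{N+1}$ has measure zero. Apply Fact 3 to its part over $[0,1]$, and extend $h$ to $\R$ by constants. Then $F+h\circ z$ belongs to $\mathcal V(z)$ and is arbitrarily close to $F$ in $\Lambda$. So $Y$ has a light Lipschitz map into $\R^N$, and Theorem 2.1 applies.

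\bigskip

For H\"older inner functions no assumption on the metrics is needed.

\bigskip

\textbf{Theorem 2.3.} \textit{Let $X_p$ be arbitrary compact metric spaces of finite dimensions $d_p\geq1$, and let $0<\alpha<1$. Then the conclusions of Theorem 2.1 hold, with $\alpha$-H\"older functions $\psi_{pq}$ in place of Lipschitz ones, for}
\[
k=m+n+1+\sum_{p=1}^n\Big\lfloor\frac{d_p}{1-\alpha}\Big\rfloor.
\]

\bigskip

By Fact 2, a map from a $d$-dimensional space can be made to miss a fine array of planes of codimension $d+1$. We move these planes so that they sweep out the whole space, in the manner of a Peano curve. We write $[f]_\alpha$ for the H\"older constant of $f$ and use the elementary inequality
\begin{equation*}
[f]_\alpha\leq(2\|f\|)^{1-\alpha}(\Lip f)^\alpha. \tag{2.5}
\end{equation*}

\medskip

\textit{Fact 4. Let $d\geq1$, $0<\alpha<1-d/N$ and $S=\Z^{d+1}\times\R^{N-d-1}$. Put $H_0(u,x)=x$ for $(u,x)\in\R\times\R^N$. There is a constant $C$ such that, for every $\eta>0$, some Lipschitz map $H:\R\times\R^N\to\R^N$ has the following properties:}

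\textit{1) each $H(u,\cdot)$ is a bijection of $\R^N$;}

\textit{2) $\|H-H_0\|\leq C$ and $[H-H_0]_\alpha\leq C$;}

\textit{3) every $y\in\R^N$ equals $H(u,x)$ for some $u\in[0,C]$ and some $x$ with $\dist(x,S)<\eta$.}

\medskip

We think of $u$ as time. Let $Q=[-1,1]^{N+1}$ and $\Pi=\{(u,x):x_1=\dots=x_{d+1}=0\}$, so that $\dim\Pi=N-d$. Fix $\beta$ with $\alpha<\beta<1-d/N$, take a large even integer $a$, and put $\ell=a^{-1/\beta}$.

Consider the $(a+1)^N$ target cubes $b+a^{-1}[-1,1]^N$, where $b\in a^{-1}\Z^N\cap[-\frac12,\frac12]^N$. The residues of $ab$ modulo $3$ divide them into $3^N$ classes of pairwise disjoint cubes. Divide the points of $3\ell\Z^{N+1}\cap\Pi\cap\frac12Q$ into layers according to their time coordinate, and allot the layers cyclically to the classes. Each class receives at least a constant times $\ell^{-(N-d)}=a^{(N-d)/\beta}$ points, which exceeds $(a+1)^N$ for large $a$. So we can assign distinct points $c_b$ to the target cubes in such a way that the cubes assigned to any one layer are disjoint.

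There is a Lipschitz map $H_1$ that satisfies 1), equals $H_0$ outside the interior of $Q$, and satisfies
\[
H_1(c_b+\ell w)=b+H_0(w)/a\qquad\text{for all }w\in Q\text{ and all }b.
\]
Indeed, each layer requires us to carry finitely many disjoint cubes in $(-1,1)^N$, by translations and dilations, onto other disjoint cubes there. Since $N\geq2$, a smooth isotopy with compact support in $(-1,1)^N$ does this: shrink the cubes, move them without collisions, and expand them. For a layer at time $u_0$, run the isotopy during $[u_0-\frac32\ell,u_0-\ell]$, keep its final map during $[u_0-\ell,u_0+\ell]$, and reverse it during $[u_0+\ell,u_0+\frac32\ell]$.

Define $H_{j+1}$ to equal $H_1$ outside the cubes $c_b+\ell Q$, and on these cubes put
\[
H_{j+1}(c_b+\ell w)=b+H_j(w)/a,\qquad w\in Q.
\]
By induction, each $H_j$ is Lipschitz, satisfies 1), and equals $H_0$ outside the interior of $Q$. Moreover, every point of $[-\frac12,\frac12]^N$ equals $H_j(w)$ for some $w\in Q$ with $\dist(w,\Pi)\leq\ell^j$. This also follows by induction, because $c_b\in\Pi$ and the cubes $b+a^{-1}[-\frac12,\frac12]^N$ cover $[-\frac12,\frac12]^N$.

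The recursion gives $\|H_{j+1}-H_j\|=O(a^{-j})$ and $\Lip(H_{j+1}-H_j)=O((a\ell)^{-j})$. By (2.5), $[H_{j+1}-H_j]_\alpha=O((a\ell^\alpha)^{-j})$. Since $a\ell^\alpha=a^{1-\alpha/\beta}>1$, the maps $H_j$ satisfy 2) with a constant independent of $j$.

Finally, choose $j$ with $\ell^j<\eta$. Let $\kappa(e)\in\{1,\dots,3^N\}$ number the residue class of $e\in\Z^N$ modulo $3$, and put
\[
H(u,x)=x+\sum_{e\in\Z^N}(H_j-H_0)(u-3\kappa(e),x-e).
\]
The summands are supported in disjoint translates of $Q$, so $H$ is Lipschitz and satisfies 1) and 2). The summand with index $e$ provides 3) for $y\in e+[-\frac12,\frac12]^N$.

\bigskip

\textbf{Proof of Theorem 2.3.} Let $Y=X_p$, $d=d_p$ and $N=\lfloor d/(1-\alpha)\rfloor+1$, so that $\alpha<1-d/N$. Let $\Lambda$ be the closure of the Lipschitz maps $Y\to\R^N$ in the norm $\|F\|+[F]_\alpha$. Take a Lipschitz map $F$, a Lipschitz function $z$, and a small $\delta>0$.

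Apply Fact 2 to the first $d+1$ components of $F$, using the algebra of all Lipschitz functions, the sets $V_q=\delta\Z\cap[-\|F\|-1,\|F\|+1]$, and empty sets $G_{qv},O_{qv}$. We obtain $F_\delta$ with
\[
\|F_\delta-F\|<\delta,\qquad\Lip F_\delta<\Lip F+1,\qquad F_\delta(Y)\cap\delta S=\emptyset.
\]
Take $H$ from Fact 4 with $\eta=\dist(F_\delta(Y)/\delta,S)$, and define the Lipschitz map
\[
\widetilde F=\delta H(z/\delta,F_\delta/\delta).
\]
By (2.5) and property 2), both $F_\delta-F$ and $\widetilde F-F_\delta$ have norm $O(\delta^{1-\alpha})$ in $\Lambda$. Here it is essential that $C$ does not depend on $\eta$.

Given $y\in\R^N$, write $y/\delta=H(u,x)$ as in property 3). If $\widetilde F(t)=y$ and $z(t)=\delta u$ for some $t\in Y$, then $F_\delta(t)/\delta=x$ by property 1). This contradicts the choice of $\eta$. Thus $\delta u\notin z(\widetilde F^{-1}(y))$, and $\widetilde F\in\mathcal V(z)$ as soon as $C\delta\leq1$.

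It follows that $Y$ has a light $\alpha$-H\"older map into $\R^N$. It remains to apply Theorem 2.1 after raising the metric of each $X_p$ to the power $\alpha$.

\bigskip

We now turn to lower bounds. A \textit{modulus} is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(1)=1$. In particular, $t\leq\omega(t)$ on $[0,1]$. A map $f$ is \textit{$\omega$-continuous} if $|f(x)-f(y)|\leq C\omega(\dist(x,y))$ for some $C$. By McShane's formula, such a map into $\R^k$ extends to an $\omega$-continuous map on any larger metric space.

Our examples resemble fat Sierpi\'nski carpets (see, e.g., \cite{MTW}). They have enough holes to lower the topological dimension, but the holes are so small that typical fibers of $\omega$-continuous maps meet only finitely many of them.

\bigskip

\textbf{Proposition 2.1.} \textit{Let $d,r\geq1$ be integers and let $\omega$ be a modulus.}

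\textit{(a) If $\omega(t)^r=o(t^{r-1})$ as $t\to0$, there is a compact subset $Y$ of a Euclidean space, with $\dim Y=d$ and $0<\mathcal H^{d+r}(Y)<\infty$, that has no $\omega$-continuous injection into $\R^{2d+r}$.}

\textit{(b) If $r\geq d$ and $\omega(t)^r=o(t^{r-d})$ as $t\to0$, there is a compact set $Y\subset\R^{r+1}$, with $\dim Y=d$, that has no $\omega$-continuous injection into $\R^r$.}

\bigskip

Two more facts are needed. Below, $\deg$ is the Brouwer degree, and $\R^0$ is a point of measure one.

\medskip

\textit{Fact 5. Let $B_1,B_2,\dots$ be at most countably many open balls in $\R^s$ with $\sum_i\omega(\diam B_i)^{s-1}<\infty$, and suppose that $Y_0=[0,1]^s\setminus\bigcup_iB_i$ has positive measure. Let $f:[0,1]^s\to\R^k$ be $\omega$-continuous and injective on $Y_0$. Then there are a polynomial map $u:\R^k\to\R^s$, an open set $U\subset(0,1)^s$ and a set $A\subset\R^s$ of positive measure such that $\Phi=u\circ f$ satisfies}
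\begin{equation*}
y\notin\Phi(\partial U),\qquad\deg(\Phi,U,y)=1,\qquad U\cap\Phi^{-1}(y)\cap\bigcup_i\overline{B_i}=\emptyset \tag{2.6}
\end{equation*}
\textit{for all $y\in A$. In particular, $k\geq s$.}

\medskip

Call an $\omega$-continuous map $\Phi:[0,1]^s\to\R^s$ \textit{good} if it satisfies (2.6) for some such $U$ and $A$. The identity is good. It suffices to show that any one component of a good map can be replaced by a polynomial in $f$ so that the map stays good. Write $\Phi=(\Phi',\varphi)$, where $\varphi$ is this component.

The $\Phi'$-image of $\overline{B_i}\cap[0,1]^s$ has measure $O(\omega(\diam B_i)^{s-1})$. Let $D_j$ be the set of points of $\R^{s-1}$ that lie in none of these images with $i>j$. By the Borel--Cantelli lemma, $\bigcup_jD_j$ has full measure. Hence there are $j$ and $y=(y',c)\in A$ such that $y'\in D_j$ and every neighborhood of $y'$ meets $D_j$ in a set of positive measure.

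Put $U'=U\setminus\bigcup_{i\leq j}\overline{B_i}$. By (2.6), the set $\Phi^{-1}(y)\cap\overline U$ lies in $U'$. Thus $y\notin\Phi(\partial U')$, and $\deg(\Phi,U',y)=1$ by excision. The compact set
\[
\Gamma=\{t\in\overline{U'}:\Phi'(t)=y'\}
\]
meets no $B_i$, so $f$ is injective on it. Choose $\gamma>0$ with $|\varphi-c|\geq\gamma$ on $\Gamma\cap\partial U'$. By the Stone--Weierstrass theorem, there is a polynomial $v$ with $|v\circ f-\varphi|<\gamma$ on $\Gamma$.

The linear homotopy from $\Phi$ to $\widetilde\Phi=(\Phi',v\circ f)$ omits $y$ on $\partial U'$. Therefore $\widetilde\Phi$ has degree $1$ on $U'$ at $y$, and so at all nearby points. Those nearby points that lie in $D_j\times\R$ form a set of positive measure, and their fibers in $U'$ meet no $\overline{B_i}$. So $\widetilde\Phi$ is good.

After $s$ replacements we obtain $u$. Its image contains $A$, which forces $k\geq s$.

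\medskip

Let $K$ be the join of $d+1$ three-point sets, realized as a $d$-dimensional polyhedron in a Euclidean space with $0\notin K$. For $d=1$ it is the graph $K_{3,3}$. By the van Kampen--Flores theorem, $K$ does not embed in $\R^{2d}$. We need a version with parameters, which we prove by Flores's deleted join method (see \cite{Mat}).

\medskip

\textit{Fact 6. Let $V\subset\R^r$ be bounded and open. Let $F_0:\overline V\to\R^r$, $F:K\times\overline V\to\R^r$ and $G:K\times\overline V\to\R^{2d}$ be continuous. Suppose that}
\begin{equation*}
|F(a,t)-F_0(t)|<|F_0(t)|\qquad(a\in K,\ t\in\partial V) \tag{2.7}
\end{equation*}
\textit{and that $\deg(F_0,V,0)$ is odd. Then $G$ is not injective on $F^{-1}(0)$.}

\medskip

After a small change of $F_0$, which preserves the hypotheses, we may assume that $F_0$ is smooth and $0$ is a regular value. It then has an odd number $\nu$ of zeros. Put $F_\tau=F_0+\min\{2\tau,1\}(F-F_0)$ for $0\leq\tau\leq1$.

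The deleted join of $K$ consists of the formal combinations $\xi=\tau a\oplus(1-\tau)b$, where $a$ and $b$ lie in disjoint simplices and a term with zero coefficient is ignored. It is a join of $d+1$ hexagons, and exchanging the two terms rotates each hexagon by a half-turn. We therefore identify it with the sphere $S^{2d+1}$ and the exchange with $\xi\mapsto-\xi$. Define two continuous maps from $S^{2d+1}\times\overline V\times\overline V$ to $\R^{2d+1}\times\R^r\times\R^r$ by
\begin{align*}
\Theta(\xi,s,t)&=\big((2\tau-1,\ \tau G(a,s)-(1-\tau)G(b,t)),\ F_\tau(a,s),\ F_{1-\tau}(b,t)\big),\\
\Theta_0(\xi,s,t)&=\big(L\xi,\ F_0(s),\ F_0(t)\big),
\end{align*}
where $L:\R^{2d+2}\to\R^{2d+1}$ is a coordinate projection.

Both maps are equivariant for the free involution $(\xi,s,t)\mapsto(-\xi,t,s)$ of the domain and the linear involution $(e,y,y')\mapsto(-e,y',y)$ of the target. So they define sections of a vector bundle of rank $2d+1+2r$ over the quotient of $S^{2d+1}\times V\times V$, a manifold of the same dimension. By (2.7), the linear homotopy between them has no zero with $s\in\partial V$ or $t\in\partial V$. Its zeros thus stay in a compact set, and the two sections have the same mod $2$ intersection number with the zero section. For $\Theta_0$ this number is $1$, since its zeros are nondegenerate and form $\nu^2$ orbits. Hence $\Theta$ has a zero. There $\tau=1/2$, $a\neq b$, $F(a,s)=F(b,t)=0$ and $G(a,s)=G(b,t)$.

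\bigskip

\textbf{Proof of Proposition 2.1.} We use two observations. First, the points of $\R^s$ with at most $d$ rational coordinates form a set of dimension at most $d$ \cite{HW}, and the remaining points lie on countably many planes of dimension $s-d-1$. Second, if $\omega(t)^i=o(t^j)$, then any subset of a countable union of $j$-dimensional planes can be covered by open balls $B$, centered on it, with $\sum\omega(\diam B)^i$ arbitrarily small.

We begin with (b). Cover the points of $[0,1]^{r+1}$ that have more than $d$ rational coordinates by balls with $\sum\omega(\diam B)^r<1$. The rest of the cube is compact and has positive measure and dimension at most $d$. By Fact 5 with $s=r+1$, it has no $\omega$-continuous injection into $\R^r$. Adjoining a $d$-dimensional cube makes the dimension exactly $d$.

For (a), put $K_j=4^{-j}K$ and
\[
P=\Big(\{0\}\cup\bigcup_{j\geq1}K_j\Big)\times[0,1]^r.
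\]
We remove from $P$ two families of open balls of the ambient space.

The first family covers the points $(0,t)\in P$ for which $t$ has at least two rational coordinates. Its balls are centered on $\{0\}\times\R^r$ and satisfy $\sum\omega(\diam B)^{r-1}<1/2$. For $r=1$ this family is empty. For $r\geq2$ it exists because $(r-1)^2/r>r-2$, so that $\omega(t)^{r-1}=o(t^{r-2})$.

For each $d$-simplex $\Delta$ of each $K_j$, identify the affine hull of $\Delta\times[0,1]^r$ with $\R^{d+r}$. The second family covers, in each of these countably many polytopes, the points with more than $d$ rational coordinates. Such points lie on planes of dimension $r-1$. So we can arrange that $\sum\omega(\diam B)^r<1/2$ and that the closures of these balls miss $\{0\}\times\R^r$.

Let $Y$ be the remaining compact set. The countable sum theorem gives $\dim Y\leq d$. The projections of all removed balls to $\R^r$ have total measure less than $1$. Hence $Y$ contains $(\{0\}\cup K_1)\times T$ for a compact set $T$ of positive measure. It follows that $\dim Y=d$ and $\mathcal H^{d+r}(Y)>0$. Also $\mathcal H^{d+r}(Y)\leq\mathcal H^{d+r}(P)<\infty$.

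Suppose that $f:Y\to\R^{2d+r}$ is an $\omega$-continuous injection, and extend it $\omega$-continuously to $P$. Apply Fact 5, with $s=r$, to $f_0=f(0,\cdot)$ and the traces of the first family on $\{0\}\times\R^r$. We obtain $u$, $U$ and $A$. Put $F=u\circ f$ and $F_0=u\circ f_0$. Almost every $y\in\R^r$ has the following three properties.

1) It is a regular value of $u$. This is Sard's theorem.

2) The set $F^{-1}(y)$ meets only finitely many removed balls. This follows from the Borel--Cantelli lemma, since $|F(B\cap P)|=O(\omega(\diam B)^r)$.

3) The set $F_0^{-1}(y)$ is totally disconnected. Indeed, subdividing $[0,1]^r$ into cubes of side $\delta$ shows that the image of $t\mapsto(F_0(t),t_i)$ has measure $O(\delta^{1-r}\omega(\delta)^r)$, hence zero. By Fubini's theorem, for almost every $y$ all coordinate projections of $F_0^{-1}(y)$ are null subsets of $\R$.

Fix such a point $y\in A$, and let $Z=F_0^{-1}(y)\cap U$. This set is compact. By 1), every point of $f_0(Z)$ has an open neighborhood $O$ on which $(u,w)$ is injective for some linear map $w:\R^{2d+r}\to\R^{2d}$. By 3), we can cover $Z$ by finitely many disjoint open subsets of $U$ with arbitrarily small diameters. Their boundaries miss $Z$, and the degrees of $F_0$ at $y$ on these sets add up to $1$. So there is an open set $V\subset U$ such that $y\notin F_0(\partial V)$, the number $\deg(F_0,V,y)$ is odd, and $f_0(\overline V)$ lies in one of the neighborhoods $O$.

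As $j\to\infty$, the polyhedra $K_j$ shrink to $0$. Hence, for large $j$, we have $f(K_j\times\overline V)\subset O$, and (2.7) holds for $F-y$ and $F_0-y$ on $K_j\times\partial V$. Furthermore, the set
\[
Z_j=F^{-1}(y)\cap(K_j\times\overline V)
\]
lies in any prescribed neighborhood of $\{0\}\times Z$ once $j$ is large. By (2.6) and the choice of the second family, $\{0\}\times Z$ misses the closure of every removed ball. By 2), only finitely many balls need to be avoided. Therefore $Z_j\subset Y$ for large $j$.

Fact 6 with $G=w\circ f$ now gives two distinct points of $Z_j$ at which $(u,w)\circ f$ takes the same value. Since $(u,w)$ is injective on $O$, the map $f$ takes the same value at these two points of $Y$. This contradiction proves the proposition.

\bigskip

We say that spaces $X_1,\dots,X_n$ \textit{require $k_0$ terms} in a class of functions if every family (1.1) with inner functions in that class and with the $D$-property has $k\geq k_0$.

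\bigskip

\textbf{Theorem 2.4.} \textit{Let $d_1,\dots,d_n\geq1$ be integers with sum $m$. In each of the following cases there are compact subsets $X_p$ of Euclidean spaces, with $\dim X_p=d_p$, that have the stated properties.}

\textit{(a) Given integers $N_p\geq d_p$ with sum $M$: $0<\mathcal H^{N_p}(X_p)<\infty$, and the spaces require $m+M+1$ terms in the Lipschitz class.}

\textit{(b) Given $0<\alpha<1$: in the $\alpha$-H\"older class the spaces require}
\[
1-n+\sum_{p=1}^n\max\Big\{2d_p+\Big\lceil\frac1{1-\alpha}\Big\rceil,\ \Big\lceil\frac{d_p}{1-\alpha}\Big\rceil\Big\}
\]
\textit{terms.}

\textit{(c) Given a modulus $\omega$: $\mathcal H^{d_p+1}(X_p)<\infty$, and the spaces require $2m+n+1$ terms in the class of $\omega$-continuous functions.}

\textit{Moreover, there is a one-dimensional compact metric space on which no finite family of Lipschitz functions has the $D$-property.}

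\bigskip

\textbf{Proof.} Suppose that $X_p$ has no injection of the given class into $\R^{k_p}$. We claim that the spaces require $1+\sum_pk_p$ terms. If $k\leq\sum_pk_p$, divide $\{1,\dots,k\}$ into sets $R_p$ with at most $k_p$ elements. For each $p$ there are distinct points $x_p^0,x_p^1\in X_p$ with $\psi_{pq}(x_p^0)=\psi_{pq}(x_p^1)$ for all $q\in R_p$. The functional
\[
g\mapsto2^{-n}\sum_{e\in\{0,1\}^n}(-1)^{e_1+\dots+e_n}g(x_1^{e_1},\dots,x_n^{e_n})
\]
has norm $1$. It annihilates every function $h\circ\Psi_q$, because for $q\in R_p$ the terms that differ only in $e_p$ cancel. So the $D$-property fails, and the claim follows.

For (a), use Proposition 2.1(a) with $\omega(t)=t$ and $r=N_p-d_p$, or the polyhedron $K$ if $N_p=d_p$. This gives $k_p=d_p+N_p$.

For (b), let $\omega(t)=t^\alpha$. Proposition 2.1(a) applies with $r=\lceil1/(1-\alpha)\rceil-1$, and Proposition 2.1(b) applies with $r=\lceil d_p/(1-\alpha)\rceil-1$. For each $p$ take the space that gives the larger $k_p$.

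For (c), note that the hypothesis of Proposition 2.1(a) holds for every modulus when $r=1$. This gives $k_p=2d_p+1$.

Finally, take the spaces of Proposition 2.1(a) with $d=1$, $\omega(t)=t$ and $r=1,2,\dots$. Place rescaled copies of them in $\ell^\infty$ so that they converge to a point, and add that point. The union is compact and one-dimensional, and no finite family of Lipschitz functions separates its points. The theorem is proved.

\bigskip

\textbf{Remark.} Part (a) shows that Theorem 2.2 is optimal for all $N_p\geq d_p\geq1$. On the spaces in part (c), Theorem 2.2 supplies $2m+n+1$ terms with Lipschitz inner functions, so that number is exact for them.

The bounds in Theorem 2.3 and in part (b) coincide if, for each $p$, either $\alpha<1/(d_p+1)$, or $d_p=1$ and $1/(1-\alpha)\notin\Z$. For example, the least number of $\alpha$-H\"older features that suffices on every one-dimensional compact metric space is $4$ for $0<\alpha<1/2$, $5$ for $1/2<\alpha<2/3$, $6$ for $2/3<\alpha<3/4$, and so on. For continuous features it is $3$. In the remaining cases the two H\"older bounds differ by at most $m+2n$, and we have not determined the exact value.

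\begin{thebibliography}{99}

\bibitem{Dav} G.~C. David, A non-injective Assouad-type theorem with sharp dimension, arXiv:2301.06467.

\bibitem{FO} C. Foias, E. Olson, Finite fractal dimension and H\"older--Lipschitz parametrization, \textit{Indiana Univ. Math. J.} 45 (1996), 603--616.

\bibitem{Frid} B.~L. Fridman, An improvement in the smoothness of the functions in A.~N. Kolmogorov's theorem on superpositions, \textit{Dokl. Akad. Nauk SSSR} 177 (1967), 1019--1022.

\bibitem{HW} W. Hurewicz, H. Wallman, \textit{Dimension Theory}, Princeton University Press, 1941.

\bibitem{Ism} V.~E. Ismailov, On shallow feedforward neural networks with inputs from a topological space, \textit{Ann. Math. Artif. Intell.}, DOI 10.1007/s10472-026-10003-7.

\bibitem{Ism2} V.~E. Ismailov, Universality of shallow and deep neural networks on non-Euclidean spaces, arXiv:2602.23381.

\bibitem{Kah} J.-P. Kahane, Sur le th\'eor\`eme de superposition de Kolmogorov, \textit{J. Approx. Theory} 13 (1975), 229--234.

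\bibitem{Kol} A.~N. Kolmogorov, On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition, \textit{Dokl. Akad. Nauk SSSR} 114 (1957), 953--956.

\bibitem{LD} E. Le Donne, Lipschitz and path isometric embeddings of metric spaces, \textit{Geom. Dedicata} 166 (2013), 47--66; arXiv:1005.1623.

\bibitem{MTW} J.~M. Mackay, J.~T. Tyson, K. Wildrick, Modulus and Poincar\'e inequalities on non-self-similar Sierpi\'nski carpets, \textit{Geom. Funct. Anal.} 23 (2013), 985--1034.

\bibitem{Mat} J. Matou\v sek, \textit{Using the Borsuk--Ulam Theorem}, Springer, 2003.

\bibitem{McD} C. McDiarmid, On the method of bounded differences, in: \textit{Surveys in Combinatorics}, Cambridge University Press, 1989, 148--188.

\bibitem{Ost} P.~A. Ostrand, Dimension of metric spaces and Hilbert's problem 13, \textit{Bull. Amer. Math. Soc.} 71 (1965), 619--622.

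\bibitem{SS} P. Shmerkin, V. Suomala, Spatially independent martingales, intersections, and applications, \textit{Mem. Amer. Math. Soc.} 251 (2018), no. 1195.

\bibitem{Ster} Y. Sternfeld, Dimension, superposition of functions and separation of points, in compact metric spaces, \textit{Israel J. Math.} 50 (1985), 13--53.

\bibitem{VH} A.~G. Vitushkin, G.~M. Henkin, Linear superpositions of functions, \textit{Russian Math. Surveys} 22 (1967), no. 1, 77--125.

\end{thebibliography}

\end{document}
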